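# A short proof of the boundedness criterion for optimal solution sets in convex conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trnovská and Hrdina proved that a finite dimensional convex conic program has a nonempty and bounded optimal solution set exactly when it is feasible, its dual counterpart is feasible in the relative interior of the cone, and a lineality condition holds. For the dual program, the constraint matrix must also have full row rank. We give a short, self-contained proof for every convex cone, whether or not it is closed, solid or pointed. The strictly feasible point is obtained by intersecting a dense cone with an open set, and the converse follows from one inequality. The only duality result used is the Bipolar theorem, whose proof is included. We also recover the zero duality gap for programs with a nonempty bounded optimal solution set, and the theorems of alternatives for strict feasibility.

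*Keywords:* convex conic programming, bounded optimal solution set, strict feasibility, strong duality

*2020 MSC:* 90C25, 90C46

## 1. Introduction

Duality translates properties of one optimization problem into properties of another. A basic instance, familiar from interior point methods, is the correspondence between bounded optimal solution sets and strict feasibility of the dual counterpart. Its history in linear and semidefinite programming is described in [1]. For general convex cones, Luo, Sturm and Zhang [2, Theorem 5] obtained it for a normalized dual optimal solution set (we rely on the statement in [1, Remark 19]). Trnovská and Hrdina [1, Theorem 17] characterized when the primal and dual optimal solution sets themselves are nonempty and bounded. The purpose of this paper is to simplify the proof of their theorem.

The proof in [1] rests on two groups of results. The first consists of theorems of alternatives, derived from a dual description of the relative interior. The second leads from a closedness criterion for linear images of cones, through the generalized Farkas lemma, to attainment under the Slater condition. The closest direct argument known to us is due to Kim and Kojima [3, Theorems 1.1(iii) and 2.1(iii)], who treat programs with one hyperplane constraint and two closed cones. The theorem can also be assembled from the theory of recession directions and relative interiors in [4]. Related Gordan type alternatives appear in [5, Lemma 2.6] and, for proper cones with additional free variables, in [6, Theorem 1].

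Our proof works with the cone $Q=A(K)-\mathbb R_+b$. If the dual optimal solution set is nonempty and bounded, then $Q$ is dense, and any point of $Q$ in the open set $b-A(\operatorname{relint}K)$ gives a strictly feasible primal point by a formula. The question whether an image of a cone is closed never arises.

Several ingredients are classical. The ray of optimal solutions used at the start also appears in [1, 3]. The density step is a conic form of the principle that a convex set and its closure have the same interior [4, Section 6]. Bounding dual level sets by means of a Slater point is standard, see e.g. [7, Lemma 1]. So is the use of a homogenizing variable, see e.g. [6, Section 4]. What we contribute is a way of combining these ideas that makes the intermediate theory unnecessary.

Section 2 contains the notation and two elementary facts, both proved in Appendix A. The main theorem is proved in Section 3, which ends with a comparison with the earlier arguments. Section 4 treats the duality gap and the theorems of alternatives. It is not needed for the main theorem.

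## 2. Preliminaries

### 2.1. Cones and dual cones

By a convex cone we mean a nonempty set $K\subseteq\mathbb R^n$ that is closed under addition and under multiplication by nonnegative scalars. We write $\operatorname{cl}K$ for its closure, $\operatorname{lin}K=K-K$ for its linear span, and $\operatorname{sub}K=K\cap(-K)$. The dual cone
$$K^*=\{s\mid s^Tx\ge0\ \ \forall x\in K\}$$
is a closed convex cone. Both $s$ and $-s$ belong to $K^*$ exactly when $s$ is orthogonal to $K$, so
$$\operatorname{sub}K^*=(\operatorname{lin}K)^\perp. \tag{1}$$

**Theorem 1.** (Bipolar theorem) *Every convex cone $K$ satisfies $K^{**}=\operatorname{cl}K$.*

### 2.2. Relative interior

The relative interior $\operatorname{relint}K$ is the interior of $K$ in the space $\operatorname{lin}K$. In particular, if $x\in\operatorname{relint}K$ and $u\in\operatorname{lin}K$, then $x+\lambda u\in K$ for some $\lambda>0$. In [1] this property serves as the definition. The two definitions agree: apply the property to the vectors of a basis of $\operatorname{lin}K$ and their negatives, and take the convex hull of the resulting points.

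**Lemma 2.** *Let $K\subseteq\mathbb R^n$ be a convex cone and let $A$ be an $m\times n$ matrix.*

*a) If $e\in\operatorname{relint}K$, $k\in K$ and $\alpha>0$, then $(e+k)/\alpha\in\operatorname{relint}K$.*

*b) The set $A(\operatorname{relint}K)$ is nonempty and open in $A(\operatorname{lin}K)$.*

### 2.3. The primal-dual pair

Let $K\subseteq\mathbb R^n$ be a convex cone, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We consider the programs
$$\min\{c^Tx\mid Ax=b,\ x\in\operatorname{cl}K\}, \tag{2}$$
$$\max\{b^Ty\mid A^Ty+s=c,\ s\in K^*\}. \tag{3}$$
Their feasible sets are $\mathcal P$ and $\mathcal D$, their optimal values (possibly infinite) are $p^*$ and $d^*$, and their optimal solution sets are $\mathcal P^*$ and $\mathcal D^*$. The sets of strictly feasible points are
$$\mathcal P^0=\{x\in\mathcal P\mid x\in\operatorname{relint}K\},\qquad \mathcal D^0=\{(y,s)\in\mathcal D\mid s\in\operatorname{relint}K^*\}.$$

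Since $s=c-A^Ty$, we also call $y$ itself feasible or optimal. The set $\mathcal D^*$ is bounded exactly when the set of optimal $y$ is bounded. Feasible points satisfy $c^Tx-b^Ty=s^Tx\ge0$, so $p^*\ge d^*$. The null space of $A$ is denoted by $\mathcal N(A)$ and the range of $A^T$ by $\mathcal S(A^T)$.

## 3. Boundedness of the optimal solution sets

The following is Theorem 17 of [1], with two small changes. We allow $K$ to be a linear subspace, and the rank condition in b) is part of the equivalence instead of being assumed.

**Theorem 3.** *Let $K$ be any convex cone in the programs (2) and (3).*

*a) $\mathcal P^*$ is nonempty and bounded if and only if*
$$\mathcal P\ne\emptyset,\qquad \mathcal D^0\ne\emptyset,\qquad \mathcal N(A)\cap\operatorname{sub}(\operatorname{cl}K)=\{0\}.$$

*b) $\mathcal D^*$ is nonempty and bounded if and only if*
$$\mathcal D\ne\emptyset,\qquad \mathcal P^0\ne\emptyset,\qquad \operatorname{rank}A=m,\qquad \mathcal S(A^T)\cap\operatorname{sub}K^*=\{0\}.$$

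**Proof.** We begin with b). By (1),
$$[A(\operatorname{lin}K)]^\perp=\{z\mid A^Tz\in\operatorname{sub}K^*\}. \tag{4}$$
Hence the last two conditions in b) together say that $A(\operatorname{lin}K)=\mathbb R^m$.

*Necessity.* Let $\mathcal D^*$ be nonempty and bounded, and let $y^*$ be optimal. In particular, $\mathcal D\neq\emptyset$. Consider the following convex cone and its dual:
$$Q=\{Ak-\tau b\mid k\in K,\ \tau\ge0\},\qquad Q^*=\{z\mid A^Tz\in K^*,\ b^Tz\le0\}. \tag{5}$$
If $z\in Q^*$, then $y^*-tz$ is optimal for all $t\ge0$, so $z=0$. Thus $Q^*=\{0\}$, and $Q$ is dense in $\mathbb R^m$ by Theorem 1.

If $z$ is orthogonal to $A(\operatorname{lin}K)$, then $z$ or $-z$ lies in $Q^*$. Therefore $A(\operatorname{lin}K)=\mathbb R^m$. By Lemma 2 b), the set $b-A(\operatorname{relint}K)$ is nonempty and open in $\mathbb R^m$, so it meets $Q$. That is, $b-Ae=Ak-\tau b$ for some $e\in\operatorname{relint}K$, $k\in K$ and $\tau\ge0$. By Lemma 2 a),
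$$\frac{e+k}{1+\tau}\in\mathcal P^0. \tag{6}$$

*Sufficiency.* Let $x\in\mathcal P^0$, let $y_0$ be feasible, and suppose $A(\operatorname{lin}K)=\mathbb R^m$. Given $w\in\mathbb R^m$, choose $u\in\operatorname{lin}K$ with $Au=w$, and then $\lambda>0$ with $x+\lambda u\in K$. Every feasible $y$ satisfies
$$0\le(x+\lambda u)^T(c-A^Ty)=c^T(x+\lambda u)-b^Ty-\lambda w^Ty. \tag{7}$$
So every linear function $w^Ty$ is bounded above on the nonempty closed set
$$Y=\{y\mid c-A^Ty\in K^*,\ b^Ty\ge b^Ty_0\}.$$
Taking for $w$ the coordinate vectors and their negatives shows that $Y$ is compact. The optimal $y$ are the maximizers of $b^Ty$ on $Y$, so they form a nonempty bounded set.

*Part a).* Apply b) to the data
$$\hat K=K^*\times\mathbb R^m,\qquad \hat A=(I\ \ A^T),\qquad \hat b=c,\qquad \hat c=(0,-b). \tag{8}$$
By Theorem 1, $\hat K^*=\operatorname{cl}K\times\{0\}$. Write the new dual variable as $-x$. Its slack is $(x,Ax-b)$ and its objective value is $-c^Tx$, so the new dual program is (2) with the sign of the objective reversed.

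The new strictly feasible primal points are the pairs $(s,y)\in\operatorname{relint}K^*\times\mathbb R^m$ with $s+A^Ty=c$, that is, the points of $\mathcal D^0$. Finally, $\hat A^Tz=(z,Az)$, so (4) gives
$$[\hat A(\operatorname{lin}\hat K)]^\perp=\mathcal N(A)\cap\operatorname{sub}(\operatorname{cl}K).$$
Thus b) for the data (8) is a). $\square$

**Remark 4.** Table 1 lists the tools used by the arguments discussed in the introduction. The condition in [3] concerns the relative interior of a sum of two dual cones. To deduce Theorem 3 from it, one must still reformulate the program and apply the formula for the relative interior of a sum. In our proof, the density step and (6) produce the strictly feasible point directly, while (7) gives attainment and boundedness together.

*Table 1: Tools used in the two directions of the boundedness criterion.*

| Argument | Necessity | Sufficiency |
|---|---|---|
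| Trnovská and Hrdina [1] | Bipolar theorem; dual description of the relative interior; relative interior of a sum; a theorem of alternatives proved by cases | Closedness criterion; generalized Farkas lemma; Slater attainment; existence of a ray in an unbounded closed convex set; theorem of alternatives |
| Kim and Kojima [3], one hyperplane | Bipolar theorem; separation of two convex sets; dual of an intersection; relative interior of a closure | Duality between pointed and solid cones; limit of a normalized divergent sequence |
| Assembled from [4] | Description of the interior by the support function (Theorem 13.1); relative interior of a linear image (Theorem 6.6); Bipolar theorem | Recession criteria for boundedness and attainment (Theorems 8.4 and 27.3) |
| This paper | Bipolar theorem; Lemma 2 | Inequality (7) |

In the last two rows, the Bipolar theorem also provides the passage from b) to a).

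## 4. Strong duality and theorems of alternatives

### 4.1. Zero duality gap

In [1], Theorem 3 is combined with the Slater theorem to obtain sufficient conditions for strong duality. The Slater theorem can be avoided here too, by applying Theorem 3 to a homogenized program.

**Corollary 5.** *Let $K$ be any convex cone. If $\mathcal P^*$ or $\mathcal D^*$ is nonempty and bounded, then $p^*=d^*$.*

**Proof.** Let $\mathcal D^*$ be nonempty and bounded. As shown above, $Q^*=\{0\}$. Fix $\gamma>d^*$ and consider the data
$$K'=K\times\mathbb R_+,\qquad A'=\begin{pmatrix}A&0\\c^T&1\end{pmatrix},\qquad b'=(b,\gamma),\qquad c'=0.$$
With the dual variable written as $(y,-t)$, the dual program is
$$\max\{b^Ty-\gamma t\mid tc-A^Ty\in K^*,\ t\ge0\}.$$
At a feasible point with $t>0$, the vector $y/t$ is feasible for (3), so the objective is at most $t(d^*-\gamma)<0$. At a feasible point with $t=0$ and $b^Ty\ge0$, we have $-y\in Q^*$, so $y=0$. Hence the origin is the only optimal solution.

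Theorem 3 b) now provides $x\in K$ and $\rho\ge0$ with $Ax=b$ and $c^Tx+\rho=\gamma$. Thus $p^*\le\gamma$ for every $\gamma>d^*$, and so $p^*=d^*$.

If $\mathcal P^*$ is nonempty and bounded, apply this result to the data (8), whose primal and dual optimal values are $-d^*$ and $-p^*$. $\square$

### 4.2. Theorems of alternatives

The density argument, carried out in a subspace, also proves Theorems 10 and 13 of [1].

**Theorem 6.** *Let $K$ be any convex cone.*

*a) $\mathcal P^0=\emptyset$ if and only if some $z\in\mathbb R^m$ satisfies one of the following:*

- *$A^Tz\in K^*\setminus\operatorname{sub}K^*$ and $b^Tz\le0$;*
- *$A^Tz\in\operatorname{sub}K^*$ and $b^Tz\ne0$.*

*b) $\mathcal D^0=\emptyset$ if and only if some $z\in\mathcal N(A)$ satisfies one of the following:*

- *$z\in\operatorname{cl}K\setminus\operatorname{sub}(\operatorname{cl}K)$ and $c^Tz\le0$;*
- *$z\in\operatorname{sub}(\operatorname{cl}K)$ and $c^Tz\ne0$.*

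**Proof.** a) Put $W=A(\operatorname{lin}K)$. By (4) and (5), no such $z$ exists exactly when $Q^*\subseteq W^\perp$ and $b\in W$.

Suppose these two conditions hold. Then $Q\subseteq W\subseteq Q^{**}=\operatorname{cl}K_Q$, where $K_Q=Q$; that is, $Q$ is a dense subset of $W$. It therefore meets $b-A(\operatorname{relint}K)$, which is a nonempty open subset of $W$. As in (6), we obtain a point of $\mathcal P^0$.

Conversely, let $x\in\mathcal P^0$. Then $b=Ax\in W$. For $z\in Q^*$ and $u\in\operatorname{lin}K$, choose $\lambda>0$ with $x+\lambda u\in K$. Then
$$0\le z^TA(x+\lambda u)=b^Tz+\lambda z^TAu\le\lambda z^TAu.$$
The same argument applies to $-u$, so $z^TAu=0$. Hence $z\in W^\perp$.

b) This is a) for the data (8). $\square$

## 5. Conclusions

We have reproved the criterion of Trnovská and Hrdina for nonempty bounded optimal solution sets, for both programs and for every convex cone in $\mathbb R^n$. Necessity reduces to the fact that a dense set meets a nonempty open set. Sufficiency is weak duality at perturbations of a strictly feasible point. The primal statement is the dual statement for other data, so only one of them needs an argument. The theorems of alternatives, on which the original proof depends, follow from the same construction.

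## Appendix A. Proofs of the preliminary results

Both arguments are standard and are included to make the paper self-contained.

**Proof.** (Theorem 1). The cone $K^{**}$ is closed and contains $K$, so it contains $\operatorname{cl}K$. Conversely, let $w\in K^{**}$, let $p$ be a point of $\operatorname{cl}K$ nearest to $w$, and put $z=p-w$. If $v\in K$ or $v=-p$, then $p+tv\in\operatorname{cl}K$ for $0<t\le1$. Hence $\|z+tv\|^2\ge\|z\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $z^Tv\ge0$. Thus $z\in K^*$ and $z^Tp\le0$, so $\|z\|^2=z^Tp-z^Tw\le0$. Therefore $w=p\in\operatorname{cl}K$. $\square$

**Proof.** (Lemma 2). a) The map $x\mapsto(x+k)/\alpha$ is a homeomorphism of $\operatorname{lin}K$ that maps $K$ into $K$. It therefore maps $\operatorname{relint}K$ into itself.

b) The cone $K$ contains a basis of $\operatorname{lin}K$. The combinations of this basis with positive coefficients lie in $K$ and form a nonempty open subset of $\operatorname{lin}K$ (namely $\{0\}$ if the basis is empty). So $\operatorname{relint}K\ne\emptyset$. Let $R:A(\operatorname{lin}K)\to\operatorname{lin}K$ be a linear right inverse of $A$. For $e\in\operatorname{relint}K$ and all sufficiently small $w\in A(\operatorname{lin}K)$, we have $Ae+w=A(e+Rw)\in A(\operatorname{relint}K)$. $\square$
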